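\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Gathering of Guided Agents in Cyclic Pursuit:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
In the ``bugs'' model, $n$ agents chase one another cyclically at unit speed and merge on capture. Suppose that some of them add a constant broadcast velocity $U_c$ to their motion. Segall and Bruckstein proved that the agents gather in finite time if $\|U_c\|\le 1/(2n^2)$, and bounded the gathering time. We give a short proof in which the signal is absorbed into the Lyapunov function. No error term arises, and one application of the Cauchy--Schwarz inequality gives the rate of decrease. The proof yields gathering for all $\|U_c\|<2$, and the constant $2$ is optimal for every $n\ge2$. For $\|U_c\|\le 1/n$ it bounds the gathering time by $\frac{10}{9}n$ times the initial perimeter, which implies the earlier bound. We also recover, in a few lines, the limiting formation of linear cyclic pursuit under a constant signal.
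\end{abstract}

\section*{Symbols and Abbreviations}
$n$ - initial number of agents, $n\ge 2$\\
$m$ - current number of agents, a merged group counting as one\\
$t_0$ - initial time\\
$p_i$, $v_i$ - position and velocity of agent $i$, $v_i=\dot p_i\in\mathbb{R}^2$\\
$e_i$ - edge from agent $i$ to its prey, $e_i=p_{i+1}-p_i$\\
$L$ - perimeter of the pursuit polygon, $L=\sum_i\|e_i\|$\\
$U_c$ - broadcast velocity\\
$b_i$ - flag, equal to $1$ if agent $i$ receives $U_c$ and to $0$ otherwise\\
$n_l$ - initial number of agents with $b_i=1$\\
$\langle\cdot,\cdot\rangle$, $\|\cdot\|$ - Euclidean inner product and norm

\section{Introduction}
Place $n$ agents anywhere in the plane, index them modulo $n$, and let agent $i$ pursue agent $i+1$. A controller steers the group by broadcasting a velocity $U_c$, which only some agents receive. Unless stated otherwise, $U_c$ is constant. The receivers may be chosen at random, but we treat each choice separately, so no probability is involved. Segall and Bruckstein \cite{SB} studied two laws of motion.
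\begin{enumerate}
\item An agent that senses the relative position of its prey follows the linear law
\begin{equation}\label{linear}
\dot p_i=e_i+b_iU_c .
\end{equation}
\item An agent that senses only the bearing of its prey follows the ``bugs'' law
\begin{equation}\label{bugs}
\dot p_i=\frac{e_i}{\|e_i\|}+b_iU_c ,
\end{equation}
and merges with the prey on reaching it.
\end{enumerate}

Their main theorem, \cite[Theorem 3.2]{SB}, concerns the second law. It states that for $\|U_c\|\le 1/(2n^2)$ the agents gather at a finite time $T$, that this remains true when captures are not simultaneous, and that, for $\|U_c\|<1/(2n^2)$,
\begin{equation}\label{oldbound}
T\le t_0+\frac{2nL(t_0)}{1-2n^2\|U_c\|}.
\end{equation}
Our purpose is to prove this theorem more simply. Besides the Cauchy--Schwarz inequality, we use the identity
\begin{equation}\label{cyclic}
\sum_i\langle z_i,z_{i+1}-z_i\rangle=-\frac12\sum_i\|z_{i+1}-z_i\|^2 .
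\end{equation}
It holds for all cyclically indexed vectors $z_i$, as one sees by expanding the squares.

\subsection{Literature survey and our contribution}

\subsubsection{Linear cyclic pursuit}
Without a signal, the agents converge to their centroid; see Bruckstein, Cohen and Efrat \cite{BCE}. In \cite{SB} the system (\ref{linear}) is solved by diagonalizing a circulant matrix. The same authors treat deviated linear pursuit in \cite{SBdev} and survey broadcast guidance in \cite{SBsurvey}. Our treatment of the linear law contains no new result. It uses the standard device of subtracting a particular solution.

\subsubsection{Bearing-only cyclic pursuit}
Finite-time gathering without a signal is proved in \cite{BCE} and by Richardson \cite[Lemma 1.1]{Richardson}. Richardson's argument, reproduced in \cite[Appendix D]{SB}, differentiates the perimeter. It then finds two headings that form an obtuse angle, joins them by a chain of triangle inequalities, and applies the Cauchy--Schwarz inequality. Gekhtman \cite[Proposition 3.1]{Gekhtman}, also without a signal, uses instead Borsuk's theorem that the exterior angles of a closed polygon sum to at least $2\pi$.

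With a signal, the only earlier proof known to us is that of \cite{SB}. It runs Richardson's argument, bounds the effect of the signal edge by edge, and arrives at $\dot L\le-\frac1{2n}+n\|U_c\|$. The restriction on $U_c$ comes from the competition between these two terms.

We keep from \cite{Richardson,SB} the plan of showing that a length decreases at a definite rate. However, (\ref{cyclic}) does not require unit vectors, so it can be applied to the full velocities, signal included. This leads us to replace $L$ by
\[
\Phi=\sum_i\langle v_i,e_i\rangle ,
\]
and two parts of the earlier proof disappear.
\begin{itemize}
\item There is no perturbation term in the derivative: $-\dot\Phi$ is exactly a sum of squares, for every $U_c$.
\item There is no lemma about angles: summation by parts bounds $\Phi$ in terms of that same sum of squares.
\end{itemize}
The price is that $\Phi$ can jump at a capture. This matters only for the time bound, where one inequality deals with it.

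Both devices have precedents. Adding a linear term to the distance is a classical way to find the capture time of a uniformly moving target; see \cite{Mungan} for that problem. Closer to our use is the potential of bearing-only formation control, as in Karimian and Tron \cite[eqs.\ (20)--(21)]{KT}. On a cycle it is $\Phi$ with $b_iU_c$ replaced by minus a prescribed unit bearing. They prove asymptotic convergence of the corresponding control law on directed cycles, and we claim no novelty for the form of $\Phi$ or of its derivative. The summation by parts is a discrete form of the integration by parts that bounds the length of a closed curve in a ball by its curvature \cite{Chakerian}. Our contribution is to combine the two into a proof of finite-time gathering under a broadcast signal.

\subsection{Paper outline and main results}
\begin{itemize}
\item Section \ref{SecLinear} shows that under the linear law the agents approach a collinear formation moving with velocity $\frac{n_l}{n}U_c$. The main proof does not depend on this section.
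\item Section \ref{SecBugs} proves the main result, Theorem \ref{main}. Under the ``bugs'' law the agents gather in finite time if $\|U_c\|<2$, and within time $\frac{10}{9}nL(t_0)$ if $\|U_c\|\le 1/n$.
\item Section \ref{SecExamples} gives two exactly solvable examples. They show that the threshold $2$ and the order $nL(t_0)$ of the time bound cannot be improved.
\end{itemize}

\section{Linear cyclic pursuit with a broadcast signal}\label{SecLinear}
Let $\alpha$ be the initial centroid and let $\beta=n_l/n$. The numbers $\beta-b_i$ sum to zero, so there are unique real numbers $\gamma_i$, indexed modulo $n$, with
\begin{equation}\label{gamma}
\gamma_{i+1}-\gamma_i=\beta-b_i,\qquad \sum_i\gamma_i=0 .
\end{equation}

\begin{lem}[{cf.\ \cite[Section 2]{SB}}]
Under (\ref{linear}), with constant flags and any constant $U_c$, the vectors
\[
q_i=p_i-\alpha-\beta(t-t_0)U_c-\gamma_iU_c
\]
tend to zero exponentially.
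\end{lem}

\begin{proof}
By (\ref{linear}) and (\ref{gamma}), $\dot q_i=q_{i+1}-q_i$ and $\sum_iq_i=0$. Thus $q_i$ is the average over $j$ of $q_i-q_j$, which gives $\|q_i\|\le\sum_k\|q_{k+1}-q_k\|$. For $E=\sum_i\|q_i\|^2$, the Cauchy--Schwarz inequality and (\ref{cyclic}) now yield
\[
E\le n^2\sum_k\|q_{k+1}-q_k\|^2=-n^2\dot E .
\]
Hence $E(t)\le e^{-(t-t_0)/n^2}E(t_0)$.
\end{proof}

\section{Non-linear cyclic pursuit}\label{SecBugs}

\subsection{``Bugs'' model with a broadcast signal}\label{Model}
We use the model of \cite[Section 3]{SB}. When an edge $e_i$ vanishes, agent $i$ \emph{captures} agent $i+1$. The two become one agent, which chases the prey of $i+1$ and has flag $1$ if either of them did. Several captures may occur at once, also at time $t_0$. The remaining agents are renumbered $1,\dots,m$ in cyclic order. In this section indices are taken modulo $m$ and sums run from $1$ to $m$.

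A \emph{stage} is a maximal time interval on which $m\ge2$ is constant. During a stage the flags are constant, all edges are nonzero, and the right side of (\ref{bugs}) is smooth and bounded. So the motion is uniquely determined, and the stage either lasts forever or ends in a capture. A capture only deletes edges of length zero. It therefore lowers $m$ and leaves $L$ unchanged, and there are at most $n-1$ stages.

The agents have \emph{gathered} when $m=1$. From then on $L=0$, and they move together with velocity $U_c$ if $n_l\ge1$ and rest otherwise.

\subsection{Gathering in finite time}

\begin{thm}\label{main}
Let $n\ge2$ agents follow the model of section \ref{Model}, with arbitrary initial positions and flags and a constant signal $U_c$.
\begin{enumerate}[label=(\alph*)]
\item If $\|U_c\|<2$, the agents gather at a finite time $T$, whether or not the captures are simultaneous.
\item If $\|U_c\|\le 1/n$, then $T\le t_0+\frac{10}{9}\,nL(t_0)$.
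\end{enumerate}
\end{thm}

\begin{proof}
Put $r=\|U_c\|/2<1$ and
\[
\Phi=\sum_i\langle v_i,e_i\rangle=\sum_i\bigl(\|e_i\|+b_i\langle U_c,e_i\rangle\bigr).
\]
Since $\sum_ie_i=0$, we may replace every $b_i$ in the last sum by $b_i-\frac12=\pm\frac12$. Hence
\begin{equation}\label{compare}
(1-r)L\le\Phi\le(1+r)L .
\end{equation}

(a): During a stage, the gradient of $\|e_i\|+b_i\langle U_c,e_i\rangle$ with respect to $e_i$ is $v_i$, and $\dot e_i=v_{i+1}-v_i$. By (\ref{cyclic}),
\begin{equation}\label{derivative}
\dot\Phi=\sum_i\langle v_i,v_{i+1}-v_i\rangle=-\frac12\sum_i\|v_{i+1}-v_i\|^2 .
\end{equation}
The polygon is closed, so every vertex lies within $L/2$ of $p_1$. Summation by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{parts}
\Phi^2=\Bigl(\sum_i\langle v_i-v_{i+1},\,p_{i+1}-p_1\rangle\Bigr)^2
\le\frac{mL^2}{4}\sum_i\|v_{i+1}-v_i\|^2 .
\end{equation}
Combining (\ref{compare})--(\ref{parts}), we obtain
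\begin{equation}\label{rate}
m\dot\Phi\le-2\,\Phi^2/L^2\le-2(1-r)^2 .
\end{equation}
As $\Phi\ge0$, no stage lasts forever. There are at most $n-1$ stages, so the agents gather in finite time.

(b): Now $r\le\frac1{2n}$, so $(m-1)(1+r)L\le m(1-r)L$. By (\ref{compare}), the product $m\Phi$ cannot increase at a capture. It starts at no more than $n(1+r)L(t_0)$, so (\ref{rate}) and $r\le\frac14$ give
\[
T-t_0\le\frac{1+r}{2(1-r)^2}\,nL(t_0)\le\frac{10}{9}\,nL(t_0).\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{main} contains all three parts of \cite[Theorem 3.2]{SB}, because $1/(2n^2)<1/n$ and the right side of (\ref{oldbound}) is at least $t_0+2nL(t_0)$.
\end{remark}

\begin{remark}
Identity (\ref{derivative}) needs a constant signal and constant flags, whereas the perimeter estimate of \cite{SB} also applies when they vary. Summation by parts shortens that estimate too. Let $U_c(t)$ and $b_i(t)$ be piecewise constant, with $\|U_c(t)\|\le 1/n$. Put $u_i=e_i/\|e_i\|$ and $a_i=u_i-u_{i+1}$. With $u_i$ in place of $v_i$, the left side of (\ref{parts}) becomes $L^2$, so $\sum_i\|a_i\|^2\ge4/m\ge4/n$. By (\ref{cyclic}) and $\sum_ia_i=0$,
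\begin{align*}
\dot L&=-\frac12\sum_i\|a_i\|^2+\sum_i\bigl(b_{i+1}-\tfrac12\bigr)\langle a_i,U_c\rangle\\
&\le-\frac14\sum_i\|a_i\|^2+\frac n4\|U_c\|^2\le-\frac{3}{4n},
\end{align*}
where we used $2|\langle a_i,U_c\rangle|\le\|a_i\|^2+\|U_c\|^2$. Since $L$ is continuous, the agents gather by time $t_0+\frac43nL(t_0)$.
\end{remark}

\section{Illustration of bearing-only cyclic pursuit by exact examples}\label{SecExamples}

\subsection{Example 1: failure of gathering for $\|U_c\|\ge2$}
Let $\|U_c\|\ge2$ and $w=U_c/\|U_c\|$, and take any flags with $0<n_l<n$. Start from the formation of the linear law, $p_i(t_0)=\gamma_iU_c$, with $\gamma_i$ as in (\ref{gamma}). The edge $e_i=(\beta-b_i)U_c$ is nonzero and has direction $(1-2b_i)w$. Therefore
\[
v_i=w+b_i(\|U_c\|-2)w,\qquad \dot e_i=(b_{i+1}-b_i)(\|U_c\|-2)w .
\]
For either value of $b_i$, the vector $\dot e_i$ is a nonnegative multiple of $e_i$. Motion with these constant velocities thus preserves all bearings and solves (\ref{bugs}) for all $t\ge t_0$. No edge ever shortens, so no capture occurs. The hypothesis of Theorem \ref{main}(a) is therefore optimal for every $n\ge2$.

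\subsection{Example 2: the regular polygon}
This example is classical; see \cite[Section 3]{Gekhtman}. Let $U_c=0$ and start from a regular $n$-gon. By symmetry the polygon stays regular. Each side has initial length $L(t_0)/n$ and shrinks at the rate $1-\cos(2\pi/n)\le2\pi^2/n^2$. Hence
\[
T-t_0\ge\frac{nL(t_0)}{2\pi^2},
\]
and the bound in Theorem \ref{main}(b) is optimal up to a constant factor.

\end{document}
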